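\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\To}{\Rightarrow}
\newcommand{\gives}{\vartriangleright}
\newcommand{\ngives}{\ntriangleright}
\newcommand{\vi}{\vdash_{\to}}
\newcommand{\chk}[3]{\mathtt{check}\;#1;\ \mathtt{set}\;#2;\ \mathtt{jmp}\;#3}
\newcommand{\fork}[2]{\mathtt{jmp}\;#1\;\mathtt{and}\;#2}

\title[Between clauses and implications]
{Between clauses and implications:\\ a short reduction of IPC to order three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Schubert, Urzyczyn and Zdanowski showed that provability in intuitionistic
propositional logic (IPC), with all connectives, reduces in logarithmic space
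to provability of implicational formulas of order at most three. We give a
short proof of this theorem. It uses the clauses familiar from SAT-solving and
one induction on subformulas. The only facts assumed about IPC are closure
under substitution and soundness for Kripke models. The same argument yields
the interpretation of IPC by monotonic automata.
\end{abstract}

\maketitle

\section{Introduction}

The passage from SAT to 3-CNF-SAT takes a few lines. One gives a name to every
subformula, relates the names by short clauses, and checks by induction that
each name has the intended value~\cite{Tseitin}.

An intuitionistic counterpart of this reduction is the main theorem of
Schubert, Urzyczyn and Zdanowski~\cite[Theorem~15]{SUZ}. It says that
provability in IPC reduces in logspace to provability of formulas of order at
most three in the implicational fragment (IIPC). Their proof starts from the
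existence of long normal forms for the full calculus. From this it obtains a
proof-search algorithm, implements the algorithm as an automaton, and encodes
the automaton by a formula. The last step is justified by another analysis of
normal proofs. We show here that the theorem can be proved in much the same way
as the classical one.

Naming subformulas is an old device in intuitionistic logic as well. The
obstacle is that a proof may use formulas which have no names. Statman's
reduction of IPC to IIPC~\cite{Statman}, generalised by
Haeusler~\cite{Haeusler}, overcomes it by the subformula property, so the work
is done by the normalisation theorem. Je\v{r}\'abek~\cite{Jerabek17}, who also
controls the length of proofs, proceeds in stages: he introduces the names,
removes $\bot$ and $\vee$ by two further transformations, and separately shows
how to make proofs implicational. One can also extract a reduction from
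Sandqvist's completeness proof~\cite{Sandqvist}, whose atomic rules are related
in~\cite{Gheorghiu} to the clauses of Mints~\cite{Mints}. That route needs a
special semantics of $\vee$ and~$\bot$, and a soundness theorem for it.

Our argument needs no normal forms, no translation of IPC proofs, and no
completeness or conservativity theorem. Consider a set of names that is maximal
among those from which a given goal does not follow \emph{in IIPC}. A single
axiom scheme makes every such set a Boolean model of the usual clauses. This
settles $\wedge$, $\vee$ and $\bot$ together, exactly as in the classical case.
A second scheme takes care of implication, and then the maximal sets form an
ordinary Kripke countermodel for the full language.

The ingredients are known, and our contribution is the shortcut obtained by
combining them. Treating implication apart from otherwise classical clauses is
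the idea behind the prover of Claessen and Ros\'en~\cite{CR}, see
also~\cite{FGG}. Our first scheme is the Russell--Prawitz encoding of
disjunction~\cite{Prawitz}, restricted to finitely many goals as in Statman's
reduction. Maximal sets come from the textbook proof of Kripke completeness,
and finite models of this kind serve in semantic proofs of the subformula
property, e.g.~\cite{Takano}. That an encoded disjunction behaves like a real
one at a maximal state is used, for particular formulas,
in~\cite[Lemma~3.3]{Jerabek25}.

Section~\ref{sec:prelim} sets up the notation. The whole proof is in
Section~\ref{sec:clauses}. In Section~\ref{sec:automata} we obtain the automata
interpretation of~\cite{SUZ} as a by-product, and Section~\ref{sec:concl}
contains closing remarks.

\section{Preliminaries}\label{sec:prelim}

\subsubsection*{Formulas and proofs}
Formulas of IPC are built from variables and $\bot$ by means of $\to$, $\wedge$
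and~$\vee$. Implication associates to the right, and $\neg\alpha$ stands for
$\alpha\to\bot$. We write $\Gamma\vdash\alpha$ for derivability in
intuitionistic natural deduction~\cite{SU}. Contexts are finite sets,
$\Gamma,\alpha$ means $\Gamma\cup\{\alpha\}$, and we often omit braces. Since
the rules are schematic, a substitution instance of a provable formula is
provable.

\subsubsection*{Kripke semantics}
A Kripke model is a nonempty partially ordered set of \emph{states} with a
relation $c\Vdash p$ between states and variables, preserved when $c$ grows.
No state forces~$\bot$. Conjunction and disjunction are evaluated at each state
by their truth tables, and $c\Vdash\alpha\to\beta$ means that every $c'\geq c$
forcing $\alpha$ forces~$\beta$. We need only \emph{soundness}: if
$\Gamma\vdash\alpha$, then every state forcing $\Gamma$ forces~$\alpha$. This is
checked rule by rule. Introduction of $\to$ uses the upward persistence of
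forcing, and all other rules are valid at each state separately.

\subsubsection*{The implicational fragment}
A formula is \emph{implicational} if it is built from variables by $\to$ alone.
We write $\Gamma\vi\sigma$ for derivability in IIPC, that is, using only
implicational formulas, assumptions, and the rules $({\to}I)$ and $({\to}E)$.
The \emph{order} is given by $r(p)=0$ and
$r(\sigma\to\tau)=\max\{r(\sigma)+1,\,r(\tau)\}$. For
$\Gamma=\{\sigma_1,\dots,\sigma_n\}$, the notation $\Gamma\to p$ abbreviates
$\sigma_1\to\cdots\to\sigma_n\to p$.

\section{Clauses for logic}\label{sec:clauses}

Fix a formula $\varphi$ of IPC and let $S$ be the set of its subformulas. The
\emph{clauses} of $\varphi$ are the following pairs $A\To B$ of subsets of~$S$:
\[
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\bot\To\varnothing & & & \text{if }\bot\in S;\\[0.5ex]
\alpha\wedge\beta\To\alpha & \alpha\wedge\beta\To\beta &
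  \alpha,\beta\To\alpha\wedge\beta & \text{if }\alpha\wedge\beta\in S;\\[0.5ex]
\alpha\To\alpha\vee\beta & \beta\To\alpha\vee\beta &
  \alpha\vee\beta\To\alpha,\beta & \text{if }\alpha\vee\beta\in S;\\[0.5ex]
(\alpha\to\beta),\alpha\To\beta & & & \text{if }\alpha\to\beta\in S.
\end{array}
\]
A set $X\subseteq S$ \emph{satisfies} $A\To B$ unless $A\subseteq X$ and
$B\cap X=\varnothing$. For every clause
$\alpha_1,\dots,\alpha_k\To\beta_1,\dots,\beta_m$ and every $\gamma$ we have
\begin{equation}\label{eq:valid}
\vdash\ \alpha_1\to\cdots\to\alpha_k\to
(\beta_1\to\gamma)\to\cdots\to(\beta_m\to\gamma)\to\gamma .
\end{equation}
For $\bot\To\varnothing$ and $\alpha\vee\beta\To\alpha,\beta$ this is the
elimination of $\bot$ and of~$\vee$. Each of the other six clauses is itself a
rule of natural deduction, with conclusion~$\beta_1$.

\subsubsection*{The countermodel}
Let $\gives$ be a relation between subsets of $S$ and elements of~$S$. We call
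it \emph{closed} if $X\gives\gamma$ holds in each of the following cases:
\begin{itemize}
\item[(a)] $\gamma\in X$;
\item[(b)] for some clause $A\To B$, we have $A\subseteq X$, and
  $X,\beta\gives\gamma$ for all $\beta\in B$;
\item[(c)] for some $\alpha\to\beta\in S$, we have $X,\alpha\gives\beta$ and
  $X,(\alpha\to\beta)\gives\gamma$.
\end{itemize}
For instance, the relation $X\vdash\gamma$ is closed, by \eqref{eq:valid} and
the rules for implication.

\begin{lemma}\label{lem:main}
If $\gives$ is closed and $\vdash\varphi$, then $\varnothing\gives\varphi$.
\end{lemma}

\begin{proof}
Suppose that $\varnothing\ngives\varphi$. Call $X\subseteq S$ a \emph{state} if
there is $\gamma\in S$, a \emph{goal} of~$X$, such that
\[
X\ngives\gamma,\qquad\text{but}\qquad
X,\delta\gives\gamma\quad\text{for all }\delta\in S\setminus X .
\]
States have two properties.
\begin{itemize}
\item[(i)] \emph{If $X\ngives\gamma$, then some state $Y\supseteq X$
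  omits~$\gamma$.} As $S$ is finite, there is a maximal $Y\supseteq X$ with
  $Y\ngives\gamma$. It is a state, and $\gamma\notin Y$ by~(a).
\item[(ii)] \emph{Every state satisfies all clauses.} Indeed, let $X$ have
  goal~$\gamma$. If $A\subseteq X$ and $B\cap X=\varnothing$ for a clause
  $A\To B$, then (b) gives $X\gives\gamma$, a contradiction.
\end{itemize}
By~(i) there is a state $X_0$ with $\varphi\notin X_0$. Order the states by
inclusion, and let $X$ force a variable $p$ when $p\in X$. This is a Kripke
model. We show by induction on $\delta\in S$ that, for all states~$X$,
\[
X\Vdash\delta\quad\text{if and only if}\quad\delta\in X .
\]

For variables this is the definition. By~(ii), a state does not contain~$\bot$,
contains a conjunction from $S$ exactly when it contains both conjuncts, and
contains a disjunction from $S$ exactly when it contains a disjunct. So only
the case $\delta=\alpha\to\beta$ remains.

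If $\delta\in X$, then by~(ii) every state $Y\supseteq X$ containing $\alpha$
contains~$\beta$. By the induction hypothesis, $X\Vdash\delta$.

If $\delta\notin X$, let $\gamma$ be a goal of~$X$. Then
$X,\delta\gives\gamma$ and $X\ngives\gamma$, so $X,\alpha\ngives\beta$ by~(c).
By~(i), some state $Y\supseteq X$ contains $\alpha$ and omits~$\beta$. By the
induction hypothesis, $X\nVdash\delta$.

In particular $X_0\nVdash\varphi$, whence $\nvdash\varphi$ by soundness.
\end{proof}

\begin{example}
Let $\varphi=p\vee\neg p$ and take $\vdash$ for $\gives$. The states are
$\varnothing$, with goal~$\varphi$, and the sets $\{p,\varphi\}$ and
$\{\neg p,\varphi\}$, both with goal~$\bot$. They form the familiar fork
refuting the excluded middle.
\end{example}

\subsubsection*{Clauses to formulas}
Choose distinct variables $p_\alpha$ for $\alpha\in S$. We define a set
$\Gamma$ of axioms. For every clause
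$\alpha_1,\dots,\alpha_k\To\beta_1,\dots,\beta_m$ and every $\gamma\in S$, it
contains
\begin{equation}\label{eq:clause}
p_{\alpha_1}\to\cdots\to p_{\alpha_k}\to
(p_{\beta_1}\to p_\gamma)\to\cdots\to(p_{\beta_m}\to p_\gamma)\to p_\gamma ,
\end{equation}
and for every $\alpha\to\beta\in S$, it contains
\begin{equation}\label{eq:imp}
(p_\alpha\to p_\beta)\to p_{\alpha\to\beta}.
\end{equation}

\begin{theorem}\label{thm:main}
For any formula $\varphi$ of full IPC, the formula $\psi=\Gamma\to p_\varphi$
is implicational, has order at most three, and is computable from $\varphi$ in
logarithmic space. The conditions $\vdash\varphi$, $\;\vi\psi$ and
$\vdash\psi$ are equivalent.
\end{theorem}

\begin{proof}
The axioms are implicational and of order at most two, so $r(\psi)\leq 3$.

Assume $\vdash\varphi$. Let $X\gives\gamma$ mean that
$\Gamma\cup\{p_\delta\mid\delta\in X\}\vi p_\gamma$. This relation is closed.
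In case~(a), $p_\gamma$ is an assumption. In case~(b), rule $({\to}I)$ gives
$p_\beta\to p_\gamma$ for each $\beta\in B$, and axiom~\eqref{eq:clause}
gives~$p_\gamma$. In case~(c), rule $({\to}I)$ gives $p_\alpha\to p_\beta$ and
$p_{\alpha\to\beta}\to p_\gamma$, and $p_\gamma$ follows using
axiom~\eqref{eq:imp}. By Lemma~\ref{lem:main} we have $\Gamma\vi p_\varphi$,
hence $\vi\psi$.

Clearly $\vi\psi$ implies $\vdash\psi$. Now assume $\vdash\psi$ and substitute
$\alpha$ for $p_\alpha$, simultaneously for all $\alpha\in S$.
Axioms~\eqref{eq:clause} turn into the provable formulas~\eqref{eq:valid},
axioms~\eqref{eq:imp} into $(\alpha\to\beta)\to(\alpha\to\beta)$, and
$p_\varphi$ into~$\varphi$. Therefore $\vdash\varphi$ by $({\to}E)$.

It remains to compute~$\psi$. With $\varphi$ fully parenthesised, represent an
occurrence of a subformula by the position where it begins. Its end, main
connective and immediate subformulas are found by counting parentheses, and two
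occurrences are compared symbol by symbol. Use the position of the leftmost
occurrence of $\alpha$ as the index of~$p_\alpha$. Two nested loops over
leftmost occurrences then print the axioms: one selects the subformula that
gives rise to the axiom, the other selects~$\gamma$. This takes a fixed number
of counters of logarithmic length.
\end{proof}

\begin{remark}
The classical reduction~\cite{Tseitin} has two more clauses for each
implication, namely $\beta\To(\alpha\to\beta)$ and
$\varnothing\To\alpha,(\alpha\to\beta)$. The second one is not
intuitionistically valid. Axiom~\eqref{eq:imp} takes the place of both.
\end{remark}

\section{Clauses to automata}\label{sec:automata}

Automata played no part in the proof of Theorem~\ref{thm:main}. However,
conditions (a)--(c) can be read as a program, and then Lemma~\ref{lem:main}
also gives \cite[Proposition~7]{SUZ}.

A \emph{monotonic automaton}~\cite{SUZ} has finitely many states, including a
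final state~$f$, finitely many registers, and instructions of the forms
\[
q:\chk{U}{V}{q'}\qquad\text{and}\qquad q:\fork{q'}{q''},
\]
where $U$ and $V$ are sets of registers. A configuration is a pair
$\langle q,X\rangle$ of a state and a set of registers. Acceptance is defined
inductively. Every $\langle f,X\rangle$ is accepting. An instruction of the
first form makes $\langle q,X\rangle$ accepting if $U\subseteq X$ and
$\langle q',X\cup V\rangle$ is accepting. An instruction of the second form
does so if both $\langle q',X\rangle$ and $\langle q'',X\rangle$ are accepting.

\begin{proposition}
From a formula $\varphi$ of IPC one can compute in logspace a monotonic
automaton with a state $q_\varphi$ such that
$\langle q_\varphi,\varnothing\rangle$ is accepting exactly when
$\vdash\varphi$.
\end{proposition}

\begin{proof}
The registers are the elements of~$S$. Besides $f$, there are states $q_\gamma$
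and $q_\gamma^{\alpha}$ for all $\alpha,\gamma\in S$. The only instruction at
$q_\gamma^{\alpha}$ is $\chk{\varnothing}{\alpha}{q_\gamma}$. The instructions
at $q_\gamma$ are:
\begin{itemize}
\item[(a)] $\chk{\gamma}{\varnothing}{f}$;
\item[(b)] $\chk{A}{\varnothing}{t}$, for every clause $A\To B$;
\item[(c)] $\fork{q_\beta^{\alpha}}{q_\gamma^{\alpha\to\beta}}$, for every
  $\alpha\to\beta\in S$.
\end{itemize}
In~(b) we take $t=f$ if $B=\varnothing$, and $t=q_\gamma^{\beta}$ if
$B=\{\beta\}$. If $B$ has two elements $\beta_1,\beta_2$, then $t$ is a new
state whose only instruction is
$\fork{q_\gamma^{\beta_1}}{q_\gamma^{\beta_2}}$. The automaton is printed in
logspace just as $\psi$ was.

Let $X\gives\gamma$ mean that $\langle q_\gamma,X\rangle$ is accepting. The
three groups of instructions reproduce the three cases in the definition of a
closed relation, so $\gives$ is the least closed relation. Since $\vdash$ is
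closed, $\varnothing\gives\varphi$ implies $\vdash\varphi$. The converse is
Lemma~\ref{lem:main}.
\end{proof}

\section{Conclusions and further research}\label{sec:concl}

The reduction of IPC to order three and its interpretation by automata both
follow from one finite countermodel. The order cannot be lowered unless
$\mathrm{P}=\textsc{Pspace}$, because provability at order two is decidable in
polynomial time~\cite[Section~5.1]{SUZ}, while IPC is
\textsc{Pspace}-complete~\cite{Statman}.

Unlike the transformations in~\cite{Jerabek17}, our semantic argument does not
relate the length of a proof of $\psi$ to that of a proof of~$\varphi$. As for
the formula itself, it has at most $3|S|^2$ axioms, each with at most six
occurrences of variables. The classical reduction needs only linearly many
clauses, and the extra factor comes from repeating each clause for every goal.
We do not know whether a reduction to order three can produce only linearly
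many occurrences of variables.

\end{document}
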